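\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\pr}{\partial_\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

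\begin{document}
\title{Time-Consistent Portfolio Selection for Rank-Dependent Utilities with a Stochastic Sharpe Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equilibrium portfolios of an agent with CRRA rank-dependent utility who trades one stock. The Sharpe ratio is driven by diffusion factors that are imperfectly correlated with the stock. We assume bounded smooth coefficients and a smooth probability weighting function satisfying a nondegeneracy condition. We consider regular feedback strategies, which do not depend on wealth, stay away from zero, and have an expansion in the square root of the remaining time. In this class there is at most one uniformly strict equilibrium on any horizon. One exists on short horizons if and only if three explicit conditions hold. The third condition has no counterpart in deterministic markets: it involves the product of a moment of the weighting function and the covariation of the stock with its Sharpe ratio. We also prove that, on a horizon of any length, a smooth deterministic equilibrium persists when the Sharpe ratio receives a random perturbation that is small together with its derivatives.
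\end{abstract}

\section{Introduction}

The rank-dependent utility (RDU) of Quiggin (1982) evaluates a risk with both a utility function and a probability weighting function. The weighting makes continuous-time portfolio selection time-inconsistent. An agent who can commit may still follow the initially optimal plan; see Jin and Zhou (2008) and Xia and Zhou (2016). An agent who cannot commit looks for an intra-personal equilibrium in the sense of Strotz (1955) and Ekeland and Lazrak (2006).

Hu, Jin and Zhou (2021) construct such equilibria for RDU in a complete market with deterministic coefficients. Liang and Yuan (2021) recover their equation from a master equation. Wei, Xia and Zhao (2024), the starting point of the present paper, characterize the deterministic strict equilibria for constant-relative-risk-aversion (CRRA) utilities in an incomplete market with constant coefficients. They close by pointing to non-deterministic equilibria as a difficult open problem. In all of these works, terminal wealth is a monotone function of one Gaussian variable, so the problem reduces to an ordinary differential equation (ODE) for a variance. The study of quantile maximization by He, Jiang and Kou (2020) also assumes deterministic coefficients.

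Incompleteness matters most when investment opportunities change randomly and cannot be hedged. Equilibria in such markets are known for mean-variance criteria (Basak and Chabakauri, 2010; Dai et al., 2021). Under further restrictions they are known for weighted utility (Liang, Xia and Yuan, 2023, who also prove general verification theorems) and for a utility-variance criterion (Cao et al., 2025). Each of these criteria depends on finitely many conditional expectations. To our knowledge, neither existence nor uniqueness has been established for RDU with a stochastic Sharpe ratio.

Two difficulties arise. First, the unknown is the whole conditional distribution of the return. Second, RDU is not differentiable at a point mass, and the conditional distribution collapses to a point mass at the terminal time $T$. As a result, the linearized equilibrium equation loses either one spatial derivative or a factor $(T-t)^{1/2}$. Shortening the horizon does not make the usual contraction estimate work.

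We consider one stock whose Sharpe ratio $\theta$ is a function of any number of factors. The vector $\rho$ of correlations between the stock and the factors is constant, with $|\rho|<1$. Our results hold under Assumptions \ref{a:mkt}, \ref{a:w} and \ref{a:nd}. They concern \emph{regular equilibria}, that is, uniformly strict equilibria in the feedback class of Definition \ref{d:reg}. There are two groups of results.

The first group (Section \ref{s:main}) places no smallness condition on the randomness of the market. Let $h$ be the Laplace transform of the distorted normal distribution.
\begin{itemize}
\item On every horizon there is at most one regular equilibrium.
\item For a time-invariant weighting function, one exists on short horizons if and only if
\[
h'(0)=0,\qquad 1-\gamma h''(0)>0,\qquad \inf\big\{\theta^2+(h''(0)-1)\rho^\top\nabla\theta\big\}>0,
\]
where $1-\gamma$ is the relative risk aversion. If a condition fails, there is none on any horizon. Theorem \ref{t:main} also covers time-dependent weighting. The first two conditions appear in Wei, Xia and Zhao (2024). The third is new.
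\item The equilibrium has a computable expansion. Even for logarithmic utility, the hedging demand can be of order $\sqrt{T-t}$, and its leading term can depend on the Sharpe ratio at distant states of the factor (Example \ref{e:hedge}).
\end{itemize}

The second group (Section \ref{s:long}) concerns horizons of any length. If $\theta$ is constant, the risk exposure of every regular equilibrium is deterministic. If this exposure is smooth, the equilibrium persists under perturbations of $\theta$ that are small in a suitable $C^K$ norm. Smallness in the uniform norm is not enough (Example \ref{e:fail}).

Our general plan is to build a formal series and then correct it by a term that vanishes to infinite order. This plan is familiar from Fuchsian equations; see Kichenassamy (2007). We also use conditioning on the factor path, as in Romano and Touzi (1997), and the gradient formula of Bismut and of Elworthy and Li (1994). The main new step is Proposition \ref{p:lin}. It shows that, after a change of unknown, all singular terms of the linearized equation combine into one directional derivative of a scalar function. That derivative can be treated as a drift.

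Section \ref{s:form} sets up the problem, Sections \ref{s:main} and \ref{s:long} contain the theorems, and Section \ref{s:con} concludes. The analysis of the equilibrium equation is carried out in the appendices.

\section{Problem Formulation}\label{s:form}

\subsection{Financial Market and Trading Strategies}

Let $B$ be a $d$-dimensional Brownian motion and $B^0$ an independent scalar one. For $\rho\in\Rb^d$, let $W=\rho^\top B+\sqrt{1-|\rho|^2}\,B^0$. The interest rate is zero. The factor $Y$ and the stock price $S$ satisfy
\[
\dt Y_t=b(Y_t)\dt t+\dt B_t,\qquad \dt S_t/S_t=\sigma(Y_t)\big[\theta(Y_t)\dt t+\dt W_t\big].
\]
We measure time by $s\triangleq\sqrt{T-t}\in[0,\bar s]$, where $\bar s=\sqrt T$. A function of $y$ or of $(s,y)$ is called \emph{smooth} if it and all of its derivatives are continuous and bounded.

\begin{assumption}\label{a:mkt}
$|\rho|<1$. The functions $b$ and $\theta$ are smooth and $\inf\theta>0$. The function $\sigma$ is continuous and bounded, and $\inf\sigma>0$.
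\end{assumption}

We write $\nabla=\nabla_y$, $\Ac=\frac12\Delta_y+b^\top\nabla$ and $\pr=\rho^\top\nabla$. Thus $\pr\theta(Y)$ is the rate of covariation of $\theta(Y)$ and $W$.

If the proportion $\pi_t$ of wealth is held in the stock, the wealth satisfies $\dt X_t/X_t=\pi_t\,\dt S_t/S_t$. We describe a feedback strategy by its risk exposure $u$:
\[
\pi_t=u(\sqrt{T-t},Y_t)/\sigma(Y_t).
\]
Let $\mathcal C^2$ be the Banach space of functions on $\Rb^d$ whose derivatives of order at most two are bounded and uniformly continuous. A continuous map $a:[0,\bar s]\to\mathcal C^2$ is called \emph{flat} if $\|a(s)\|_{\mathcal C^2}=O(s^N)$ for every $N$.

\begin{defn}\label{d:reg}
A strategy $u$ is \emph{regular} if $\inf|u|>0$ and $u$ is the sum of a smooth function and a flat function.
\end{defn}

Every exposure that is smooth in $(t,y)\in[0,T]\times\Rb^d$ and bounded away from zero is regular.

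\subsection{Rank-Dependent Utility}

Let $\gamma\in\Rb$. Put $U(x)=x^\gamma/\gamma$ if $\gamma\ne0$ and $U(x)=\log x$ if $\gamma=0$. At time $t=T-s^2$ the agent uses the weighting function $w(s,\cdot)$, and her objective is
\[
J(t,x,y;\pi)\triangleq\int_0^1U(Q(p))\,w_p(s,1-p)\,\dt p,
\]
where $Q$ is the quantile function of $X_T$ given $X_t=x$ and $Y_t=y$.

\begin{assumption}\label{a:w}
Each $w(s,\cdot)$ is an increasing bijection of $[0,1]$, and $w$ is $C^\infty$ on $[0,\infty)\times(0,1)$. For each $\bar s$ there are $\alpha\in(0,1]$ and constants $C_{ij}$ such that
\[
|\partial_s^i\partial_p^jw(s,p)|\le C_{ij}\,[p(1-p)]^{\alpha-j},\qquad i\ge0,\ j\ge1,\ s\le\bar s .
\]
\end{assumption}

The slope of $w$ may be infinite at $0$ and $1$. Let $\xi$ be a standard normal variable and $\Phi$ its distribution function. Following Hu, Jin and Zhou (2021), define
\[
h(s,x)\triangleq\Eb\big[w_p(s,1-\Phi(\xi))\,e^{-x\xi}\big].
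\]
We will use the function $g(\cdot)\triangleq w_p(0,1-\Phi(\cdot))$ and the constants
\[
\beta\triangleq h_{sx}(0,0),\qquad c\triangleq h_{xx}(0,0)-1,\qquad R\triangleq1-\gamma h_{xx}(0,0).
\]
Note that
\begin{equation}\label{eq:g}
\Eb[g(\xi)]=1,\qquad \Eb[\xi g(\xi)]=-h_x(0,0),\qquad \Eb[(\xi^2-1)g(\xi)]=c .
\end{equation}

\begin{assumption}\label{a:nd}
{\rm(i)} $0\le\beta<\inf\theta$. {\rm(ii)} If $h_x(0,0)=c=0$, then $w(0,\cdot)$ is the identity.
\end{assumption}

\begin{rem}
Part (i) holds for every time-invariant $w$, since then $\beta=0$. It parallels the conditions on $h_x$ near $T$ in Hu, Jin and Zhou (2021) and Wei, Xia and Zhao (2024).

Part (ii) holds whenever $w(0,\cdot)$ is concave, convex, S-shaped or inverse-S-shaped. In these cases $(g-1)P\ge0$ for some nonzero polynomial $P$ of degree at most two. If $h_x(0,0)=c=0$, then \eqref{eq:g} gives $\Eb[(g(\xi)-1)P(\xi)]=0$, so $g\equiv1$.

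In particular, both assumptions hold for the following family of Wei, Xia and Zhao (2024):
\begin{equation}\label{eq:fam}
w(s,p)=\Phi\big((\Phi^{-1}(p)-\beta s)/\lambda\big),\qquad \lambda>0,\quad 0\le\beta<\inf\theta .
\end{equation}
Here $h(s,x)=e^{\beta sx+\lambda^2x^2/2}$, $c=\lambda^2-1$ and $R=1-\gamma\lambda^2$.
\end{rem}

The three assumptions are in force throughout. For $\kappa\in\Rb$, let $\pi^{t,\varepsilon,\kappa}=\pi+\kappa\mathbf 1_{[t,t+\varepsilon)}$.

\begin{defn}\label{d:eq}
A regular strategy is a \emph{regular equilibrium} if there is $\delta>0$ such that, for all $t\in[0,T)$, $x>0$, $y\in\Rb^d$ and $\kappa\in\Rb$,
\[
\limsup_{\varepsilon\downarrow0}\frac{J(t,x,y;\pi^{t,\varepsilon,\kappa})-J(t,x,y;\pi)}{\varepsilon}\le-\delta x^\gamma\kappa^2 .
\]
\end{defn}

This is the strict equilibrium of Wei, Xia and Zhao (2024), with strictness required uniformly in $(t,y)$. Taking $\delta=0$ gives the usual weak equilibrium.

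\section{Regular Equilibrium Strategies}\label{s:main}

Fix a regular strategy $u$. For $(s,y)\in[0,\bar s]\times\Rb^d$ and $r\in[0,1]$, let
\begin{equation}\label{eq:Z}
\begin{gathered}
\dt Y^s_r=s^2b(Y^s_r)\dt r+s\,\dt B_r,\quad Y_0^s=y,\qquad \Upsilon_r=u(s\sqrt{1-r},Y_r^s),\\
Z=\int_0^1\Upsilon_r\dt W_r+s\int_0^1\Big(\theta(Y^s_r)\Upsilon_r-\tfrac12\Upsilon_r^2\Big)\dt r,\qquad F(s,y,z)\triangleq\mathbb P(Z>z).
\end{gathered}
\end{equation}
By Brownian scaling, $sZ$ has the law of $\log(X_T/X_t)$ given $Y_t=y$. The regularity of $F$ is established in Lemma \ref{l:F}. Kolmogorov's backward equation reads $\Pc F=0$, where
\[
\Pc_0\triangleq\tfrac s2\partial_s-s^2\Ac,\qquad
\Pc\triangleq\Pc_0-\tfrac z2\partial_z-\tfrac12u^2\partial_z^2+s\big(\theta u-\tfrac12u^2\big)\partial_z+su\,\pr\partial_z .
\]
Write $\ip{\phi}{f}=\int_\Rb\phi f\,\dt z$ and $\psi=e^{\gamma sz}w_p(s,F)$. Define
\begin{equation}\label{eq:GT}
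\Gamma[u]\triangleq-s^{-1}\ip{\psi}{F_{zz}+sF_z},\qquad \Theta[u]\triangleq-\ip{\psi}{\theta F_z+\pr F_z}.
\end{equation}
These are the agent's effective risk aversion and effective risk premium. We also put
\[
\Hc f\triangleq u(f_{zz}+sf_z)-s(\theta f_z+\pr f_z),\qquad H\triangleq\Hc F .
\]

The first proposition turns Definition \ref{d:eq} into an equation.

\begin{prop}\label{p:char}
A regular strategy $u$ is a regular equilibrium if and only if $\inf\Gamma[u]>0$ and
\begin{equation}\label{eq:E}
\Ec[u]\triangleq\Gamma[u]\,u-\Theta[u]=0\qquad\text{on }(0,\bar s]\times\Rb^d .
\end{equation}
It is a weak equilibrium if and only if $\Gamma[u]\ge0$ and \eqref{eq:E} holds.
\end{prop}

\begin{proof}
Fix $(t,x,y)$ and $\kappa$. Let $F^\varepsilon(z)$ be the probability that $\log(X_T/x)>sz$ under $\pi^{t,\varepsilon,\kappa}$. Then
\begin{equation}\label{eq:J}
J(t,x,y;\pi^{t,\varepsilon,\kappa})=U(x)+sx^\gamma\int_\Rb e^{\gamma sz}\big[w(s,F^\varepsilon(z))-\mathbf 1_{z<0}\big]\dt z .
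\end{equation}
Let $L_\varepsilon$ be the perturbed log-return over $[t,t+\varepsilon]$. Put $s_\varepsilon=\sqrt{s^2-\varepsilon}$, $k_\varepsilon=\kappa\sigma(Y_{t+\varepsilon})$ and $P_\varepsilon=(s_\varepsilon,Y_{t+\varepsilon},(sz-L_\varepsilon)/s_\varepsilon)$. The Markov property gives $F^\varepsilon(z)=\Eb[F(P_\varepsilon)]$. It\^o's formula and $\Pc F=0$ then give
\[
\partial_\varepsilon F^\varepsilon(z)=s_\varepsilon^{-2}\,\Eb\big[k_\varepsilon H(P_\varepsilon)+\tfrac12k_\varepsilon^2(F_{zz}+s_\varepsilon F_z)(P_\varepsilon)\big].
\]
Let $m^\varepsilon=F^\varepsilon(1-F^\varepsilon)$ and $\nu\in(1-\alpha,1)$. By Lemma \ref{l:F} and Jensen's inequality, $|\partial_\varepsilon F^\varepsilon|\le C(m^\varepsilon)^\nu$ for $\varepsilon\le s^2/2$. Hence $|\partial_\varepsilon w(s,F^\varepsilon)|\le C(m^\varepsilon)^{\alpha-1+\nu}$. Since the exposure is bounded, $m^\varepsilon\le Ce^{-z^2/C}$.

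We may therefore differentiate \eqref{eq:J} under the integral. The derivative at $\varepsilon=0$ is
\[
x^\gamma\big[-k_0\,\Ec[u]-\tfrac12k_0^2\,\Gamma[u]\big],\qquad k_0=\kappa\sigma(y).
\]
Both assertions follow.
\end{proof}

Equation \eqref{eq:E} does not involve $T$, and $\Ec[u](s,\cdot)$ depends only on the restriction of $u$ to $[0,s]$. So an equilibrium on one horizon restricts to an equilibrium on every shorter one. The next proposition reads off necessary conditions at $s=0$.

\begin{prop}\label{p:nec}
If $u$ is a regular equilibrium, then
\begin{equation}\label{eq:cond}
h_x(0,0)=0,\qquad R>0,\qquad \inf_{y}\big\{\theta(\theta-\beta)+c\,\pr\theta\big\}>0 .
\end{equation}
Moreover, the values of $u$ and $\Gamma[u]$ at $s=0$ are
\begin{equation}\label{eq:u0}
u_0=\frac{\theta-\beta}{R},\qquad \Gamma_0=R\,\frac{\theta(\theta-\beta)+c\,\pr\theta}{(\theta-\beta)^2}.
\end{equation}
\end{prop}

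\begin{proof}
Write $u=\bar u+a$ with $\bar u$ smooth and $a$ flat, and let $u_0=u(0,\cdot)$. Near $s=0$, replacing $u$ by $\bar u$ changes $\Gamma$ and $\Theta$ by flat functions (Lemma \ref{l:var}). So Lemma \ref{l:term} gives their behavior at $s=0$.

By \eqref{eq:E}, $\Gamma[u]=\Theta[u]/u$ is bounded near $s=0$. Since $s\Gamma[u]\to h_x(0,0)/|u_0|$, we get $h_x(0,0)=0$. The values at $s=0$ are then
\[
\Gamma_0=R+\frac{\beta}{|u_0|}+c\,\frac{\pr u_0}{u_0^2},\qquad \Theta_0=\theta+c\,\frac{\pr u_0}{u_0}.
\]
Because $u_0$ is bounded, $\inf|\pr u_0|=0$, so $\Theta_0>0$ at some point. As $\Gamma_0u_0=\Theta_0$ and $\Gamma_0\ge0$, the function $u_0$ is positive at that point, and hence everywhere.

The identity $\Gamma_0u_0=\Theta_0$ now reads $Ru_0=\theta-\beta$. This gives $R>0$ and \eqref{eq:u0}. The last condition in \eqref{eq:cond} is equivalent to $\inf\Gamma_0>0$.
\end{proof}

Our main theorem says that these conditions are also sufficient and that the equilibrium is unique.

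\begin{thm}\label{t:main}
Under Assumptions \ref{a:mkt}, \ref{a:w} and \ref{a:nd}, the following hold.
\begin{description}
\item[(i)] If \eqref{eq:cond} fails, there is no regular equilibrium for any $T>0$.
\item[(ii)] If \eqref{eq:cond} holds, there is $T_*>0$ such that a regular equilibrium exists for every $T\le T_*$.
\item[(iii)] For every $T>0$ there is at most one regular equilibrium. When it exists, it has the asymptotic expansion
\[
\sigma(Y_t)\pi_t\sim\frac{\theta(Y_t)-\beta}{R}\Big(1+\sum_{j\ge1}\eta_j(Y_t)(T-t)^{j/2}\Big),\qquad t\uparrow T,
\]
where the smooth functions $\eta_j$ are given recursively by \eqref{eq:eta}.
\end{description}
\end{thm}

\begin{proof}
(i) This is Proposition \ref{p:nec}.

(ii) Proposition \ref{p:formal} gives a smooth $\bar u$ such that $\Ec[\bar u]$ is flat and such that $\bar u$ and $\Gamma[\bar u]$ have positive lower bounds on some interval $[0,s_0]$. Let $N$ and $\delta$ be the constants of Proposition \ref{p:corr} for this interval. By flatness, the smallness condition of that proposition holds on a shorter interval $[0,s_*]$. Take $T_*=s_*^2$.

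(iii) Let $u$ and $\tilde u$ be regular equilibria. By Lemma \ref{l:var}, the smooth part of each solves \eqref{eq:E} up to a flat error near $s=0$. By Propositions \ref{p:nec} and \ref{p:formal}, both have the stated expansion. So $u-\tilde u$ is flat, and Proposition \ref{p:uniq} gives $u=\tilde u$.
\end{proof}

\begin{rem}
The third condition in \eqref{eq:cond} has a simple source. Future selves adjust their exposure to $\theta(Y)$, which moves with the stock. This gives the remaining return a skewness of order $\sqrt{T-t}$. The density of that return is of order $1/\sqrt{T-t}$, and the agent's attitude to a small extra risk depends on the product of the two. The effect therefore does not vanish at $T$.

Suppose $c>0$, as for the inverse-S-shaped members of \eqref{eq:fam}. If the Sharpe ratio rises fast enough when the stock falls, the agent becomes locally risk seeking. The proof of Proposition \ref{p:nec} shows that if $\theta(\theta-\beta)+c\,\pr\theta<0$ somewhere, then no regular strategy is even a weak equilibrium.
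\end{rem}

\begin{example}\label{e:fail}
Take \eqref{eq:fam} with $\beta=0$, $\lambda\ne1$ and $\gamma\lambda^2<1$. Let $d=1$, $\rho\ne0$ and $\theta(y)=\theta^*+\delta\sin(ky)$, where $0<\delta<\theta^*$ and $k>0$. For the constant Sharpe ratio $\theta^*$, a regular equilibrium exists on every horizon (Theorem \ref{t:const}). If
\[
|\lambda^2-1|\,|\rho|\,\delta k>(\theta^*)^2,
\]
then the third condition in \eqref{eq:cond} fails at some zero of $\sin(ky)$. So a perturbation of arbitrarily small amplitude can leave no regular equilibrium on any horizon.
\end{example}

\begin{example}\label{e:hedge}
Let $\gamma=0$, let $w$ be time-invariant, and assume \eqref{eq:cond}. Then $u_0=\theta$ is Merton's exposure. We compute the first correction $\eta_1$.

For the strategy $u\equiv\theta$ and $\tau=s^2$, the function $K=\log\Eb[e^{\zeta sZ}]$ solves
\[
K_\tau=\Ac K+\tfrac12|\nabla K|^2+\zeta\theta\,\pr K+\tfrac12(\zeta+\zeta^2)\theta^2,\qquad K|_{\tau=0}=0 .
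\]
Comparing powers of $\zeta$ shows that the $j$-th cumulant of $sZ$ is $O(\tau^{j-1})$ for $j\ge2$. Up to terms of the next order in $\tau$, the first four cumulants are
\[
\tfrac12\tau\theta^2,\qquad\tau\theta^2,\qquad3\tau^2\theta^2\pr\theta,\qquad4\tau^3\big[\theta^2|\nabla\theta|^2+\theta\,\pr(\theta^2\pr\theta)\big].
\]
By Lemma \ref{l:F}, the Taylor coefficients of $F_z$ in $s$ have Gaussian tails, so the cumulants determine them. Define $q$ by $F(s,y,q)=1-\Phi(\xi)$, and let $D=|\nabla\theta|^2-(\pr\theta)^2\ge0$. The Cornish--Fisher expansion is
\[
q=\theta\xi+\tfrac s2\big[\theta^2+(\xi^2-1)\pr\theta\big]+s^2\big[q_1\xi+\tfrac16(\pr^2\theta+D/\theta)(\xi^3-3\xi)\big]+O(s^3)
\]
for some function $q_1(y)$. Substituting $z=q$ in \eqref{eq:GT} and using $\Eb[g'(\xi)]=0$, we get
\[
\Ec[\theta]=-\frac1s\,\Eb\Big[g'(\xi)\frac{\theta+s\,\pr q}{q_\xi}\Big]=-s\,\frac{h_{xxx}(0,0)D}{2\theta^2}+O(s^2).
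\]
(Each Taylor coefficient is a pairing of $g'$ with a polynomial times $\Phi'$. It can thus be identified with compactly supported $g'$, for which termwise expansion is valid.)

Now \eqref{eq:eta} gives, with $e=\frac{2c}{15}\rho$,
\[
\eta_1(y)=\frac{h_{xxx}(0,0)}2\int_0^\infty\exp\Big\{-\int_0^r\Big(\theta+\frac{c\,\pr\theta}{5\theta}\Big)(y+r'e)\,\dt r'\Big\}\frac{D}{\theta^2}(y+re)\,\dt r .
\]
Without probability weighting, a logarithmic investor does not hedge. Here, if $h_{xxx}(0,0)\neq0$ and $\theta$ is not constant, she departs from Merton's rule at order $\sqrt{T-t}$. If also $c\rho\ne0$, the departure at $y$ depends on $\theta$ along the whole half-line $y+\Rb_+e$. It can be nonzero even when $\theta$ is constant near $y$.
\end{example}

\section{Horizons of Arbitrary Length}\label{s:long}

Conditions \eqref{eq:cond} concern only the terminal time. For $\gamma>0$, Wei, Xia and Zhao (2024) need a further condition on $T$ even when $\theta$ is constant. We show that a small amount of randomness imposes no additional restriction on the horizon.

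\begin{thm}\label{t:stab}
Let Assumptions \ref{a:mkt}, \ref{a:w} and \ref{a:nd} hold for the Sharpe ratio $\theta^*$, and let $T>0$. Suppose that this market has a regular equilibrium $u^*$ that is smooth. Then there are an integer $K$ and $\delta>0$ such that every smooth $\theta$ with $\|\theta-\theta^*\|_{C^K}<\delta$ admits a unique regular equilibrium $u$ on the same horizon. Moreover, $\sup_s\|u(s)-u^*(s)\|_{\mathcal C^2}\to0$ when $\theta\to\theta^*$ in every $C^k$.
\end{thm}

\begin{proof}
It is enough to consider a sequence $\theta^l\to\theta^*$ in every $C^k$ and to find equilibria converging to $u^*$ for large $l$. Indeed, if no $K$ and $\delta$ worked, we could choose counterexamples with $\|\theta^l-\theta^*\|_{C^l}<1/l$.

For large $l$, the assumptions and \eqref{eq:cond} hold for $\theta^l$. Let $\sum_ju^l_js^j$ be the series given by Proposition \ref{p:formal}, and let $\sum_ju_j^*s^j$ be the Taylor series of $u^*$. By induction, \eqref{eq:eta} and the continuity noted after Lemma \ref{l:F} give $u_j^l\to u_j^*$ in every $C^k$.

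Let $\zeta$ be a $C^\infty$ cutoff function equal to one near zero, and put
\[
\bar u^l=u^*+\sum_{j\ge0}\zeta(s/\delta_j)\,s^j(u_j^l-u^*_j).
\]
Choose $\delta_j>0$ so that, for $j\ge1$ and all large $l$, the $j$-th term has $C^{j-1}$ norm at most $2^{-j}$. Then $\bar u^l\to u^*$ in every $C^k$.

Hence $\bar u^l$ and $\Gamma[\bar u^l]$ have positive lower bounds that are uniform for large $l$. The errors $\Ec[\bar u^l]$, computed with $\theta^l$, are flat and tend to zero in every $C^k$. By Taylor's formula they tend to zero in each norm $\|\cdot\|_N$ of Appendix \ref{app:F}. Proposition \ref{p:corr} applies with constants independent of $l$, and it gives existence and convergence. Uniqueness is Theorem \ref{t:main}(iii).
\end{proof}

Now let $\theta$ be constant and let $u$ depend only on $s$. Then $sZ$ is normal with variance $x(s)^2=\int_0^s2ru(r)^2\dt r$. From \eqref{eq:GT} we get $\Theta>0$ and
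\[
\theta\,\Gamma=\Theta\,k(s,x(s)),\qquad k(s,x)\triangleq1+\frac{h_x(s,-\gamma x)}{x\,h(s,-\gamma x)} .
\]
So \eqref{eq:E} becomes $u=\theta/k(s,x)$ with $(x^2)'=2s\theta^2/k(s,x)^2$. This is the ODE of Wei, Xia and Zhao (2024). For time-invariant $w$, write $k(x)$, and let $x_1\in(0,\infty]$ be its first positive zero.

\begin{thm}\label{t:const}
Let Assumptions \ref{a:mkt}, \ref{a:w} and \ref{a:nd} hold with a constant Sharpe ratio $\theta$.
\begin{description}
\item[(i)] On every horizon, a regular equilibrium $u$ does not depend on $y$.
\item[(ii)] A smooth regular equilibrium exists, so that Theorem \ref{t:stab} applies, in each of the following cases:

{\rm(a)} $w$ is time-invariant, $h_x(0,0)=0$, $R>0$ and $\theta^2T<\int_0^{x_1}2xk(x)^2\dt x$. Given the first two conditions, the last two hold for every $T$ if $\gamma\le0$.

{\rm(b)} $w$ is given by \eqref{eq:fam}, $\gamma\lambda^2<1$, and $T>0$ is arbitrary.
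\end{description}
\end{thm}

\begin{proof}
(i) Let $u$ be a regular equilibrium. Then \eqref{eq:cond} holds, and these conditions do not involve $b$. For $b=0$, the short-horizon equilibrium is invariant under translations of $y$, by uniqueness. For a strategy that does not depend on $y$, the function $F$ does not involve $b$. So the same strategy is an equilibrium for the given $b$, and it equals $u$ near $s=0$.

Let $[0,s_1]$ be the largest interval on which $u$ does not depend on $y$. At $s_1$ we have $x>0$ and $k>0$, so the ODE is nonsingular there. If $s_1<\bar s$, it extends the deterministic equilibrium beyond $s_1$. By uniqueness the extension equals $u$, which contradicts the choice of $s_1$.

(ii) In case (a), $k$ is $C^\infty$ on $[0,\infty)$ and $k(0)=R>0$. The ODE integrates to
\[
\theta s=x\Big(\int_0^12r\,k(rx)^2\dt r\Big)^{1/2}.
\]
The right side is $C^\infty$ with positive derivative on $[0,x_1)$, and its range contains $[0,\theta\bar s]$. So $x(s)$ and $u=\theta/k(x(s))$ are smooth, and $\inf\Gamma>0$. If $\gamma\le0$, the convexity of $h$ gives $k\ge1$.

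In case (b), $k=R+\beta s/x$, and the constant $u=(\theta-\beta)/R$ is a solution.
\end{proof}

In case (b) with $\beta>0$ and $\gamma\le0$, Wei, Xia and Zhao (2024) find a continuum of deterministic strict equilibria. Theorems \ref{t:main} and \ref{t:const} show that exactly one of them is regular.

\section{Concluding Remarks}\label{s:con}

For a CRRA rank-dependent agent in a one-stock factor market, we have proved uniqueness of the regular equilibrium and found a necessary and sufficient condition for its existence on short horizons. We have also proved existence on long horizons near any market that has a smooth equilibrium.

Several questions remain. We have not determined the maximal horizon when the Sharpe ratio varies strongly. The proofs use bounded coefficients, $|\rho|<1$ and a single stock. Finally, our uniqueness and nonexistence statements concern regular strategies only. They do not cover strategies that depend on wealth or on the past, or exposures that vanish somewhere.

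\begin{appendices}

\section{Function $F$}\label{app:F}

Let $m\triangleq F(1-F)$. For a function $a(s,y)$ and $N\ge0$, let
\[
\|a\|_N\triangleq\sup_{0<s\le\bar s}s^{-N}\|a(s)\|_{\mathcal C^2},\qquad [a]_N\triangleq\|a\|_N+\|s\nabla a\|_N .
\]
Let $\Xc_N$ be the Banach space of continuous maps $a:[0,\bar s]\to\mathcal C^2$ with $\|a(s)\|_{\mathcal C^2}=o(s^N)$, with norm $\|\cdot\|_N$. Let $\Sc$ be the set of smooth functions that vanish near $s=0$. By truncation and mollification, $\Sc$ is dense in $\Xc_N$. All estimates below remain valid, with the same constants, when $\bar s$ is decreased.

\begin{lem}\label{l:F}
Let $u$ be regular and $\nu\in(0,1)$.
\begin{description}
\item[(i)] We have $m\le Ce^{-z^2/C}$. Every derivative $\partial_y^i\partial_z^jF$ of positive order with $|i|\le2$ is continuous and bounded by $Cm^\nu$. The constants depend on $u$ only through $\inf|u|$ and $\|u\|_0$.
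\item[(ii)] If $u$ is smooth, every derivative of $F$ of positive order in $(s,y,z)$ is bounded by $Cm^\nu$. This includes derivatives in any parameters on which $u$ and $\theta$ depend smoothly.
\end{description}
\end{lem}

\begin{proof}
The bound on $m$ holds because $\Upsilon$ is bounded. Given $B$, the variable $Z$ is normal with mean and standard deviation
\[
M=\int_0^1\Upsilon\rho^\top\dt B+s\int_0^1\big(\theta\Upsilon-\tfrac12\Upsilon^2\big)\dt r,\qquad \Sigma=\Big((1-|\rho|^2)\int_0^1\Upsilon^2\dt r\Big)^{1/2}.
\]
Thus $F=\Eb[\Phi(\zeta)]$ with $\zeta=(M-z)/\Sigma$. Here $\Sigma$ is bounded away from zero. Differentiating \eqref{eq:Z} shows that the relevant derivatives of $M$ and $\Sigma$ exist, are continuous, and are bounded in every $L^p$.

Each derivative of $F$ is therefore a finite sum of terms $\Eb[\Phi'(\zeta)\zeta^lG]$, where $G$ is bounded in every $L^p$. Since $\Phi'(\zeta)|\zeta|^l\le C[\Phi(\zeta)(1-\Phi(\zeta))]^\nu$, H\"older's inequality bounds such a term by
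\[
C\big(\Eb[\Phi(\zeta)(1-\Phi(\zeta))]\big)^\nu\le Cm^\nu .
\]
The last step uses the concavity of $p(1-p)$.
\end{proof}

For smooth $u$, we call a $C^\infty$ function of $(s,y,z)$
\begin{itemize}
\item a \emph{profile} if it and all of its derivatives are $O(m^{1-\omega})$ for every $\omega>0$;
\item a \emph{kernel} if it and all of its derivatives are $O(m^{\alpha-1-\omega})$ for every $\omega>0$.
\end{itemize}
Both classes are stable under multiplication by $z$, by $e^{\gamma sz}$ and by smooth functions of $(s,y)$. The functions $F_z$ and $H$ are profiles. By Assumption \ref{a:w}, $\psi$ is a kernel, and so is $w_{pp}(s,F)$ times any profile.

The pairing of a kernel with a profile is smooth, and integration by parts in $z$ produces no boundary terms. In particular $s\Gamma$ and $\Theta$ are smooth. Differentiating along a segment shows that they depend continuously on $(u,\theta)$ for convergence in every $C^k$.

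From now on fix $\nu=1-\alpha/6$. For a function $f(s,y,z)$, let
\[
\|f\|_N\triangleq\max_{|i|+j\le2}\sup s^{-N}m^{-\nu}|\partial_y^i\partial_z^jf|,\qquad [f]_N\triangleq\|f\|_N+\|f_z\|_N+\|s\nabla f\|_N .
\]

\begin{lem}\label{l:par}
Let $u$ be smooth with $\inf|u|>0$, let $\mu\in\Rb$, and let $k(s,y)$ be smooth. There are $C$ and $N_0$ such that the following hold for all $N\ge N_0$.
\begin{description}
\item[(i)] $[f]_N\le CN^{-1/2}\|(\Pc+\mu)f\|_N$ for every profile $f$ with $[f]_N<\infty$. Here $C$ and $N_0$ depend on $u$ only through $\inf|u|$ and $\|u\|_0$.
\item[(ii)] $[V]_N\le CN^{-1/2}\|(\Pc_0-k\pr)V\|_N$ for every $V\in\Sc$.
\end{description}
Moreover, $\Pc+\mu$ is invertible on the profiles that vanish near $s=0$, and $\Pc_0+\mu$ is invertible on $\Sc$.
\end{lem}

\begin{proof}
Use the variables $\tau=s^2$ and $(y,sz)$. Then $\Pc=\tau(\partial_\tau-\mathcal L)$. Here $\mathcal L$ generates $\Lambda=(Y,sz-L)$, where $L$ is the log-return accumulated since time $T-\tau$. If $(\Pc+\mu)f=G$ and $f=O(s^N)$ with $N$ large, It\^o's formula gives
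\begin{equation}\label{eq:FK}
f(\tau,\Lambda_0)=\int_0^\tau(\tau'/\tau)^\mu\,\Eb[G(\tau',\Lambda_{\tau-\tau'})]\,\frac{\dt\tau'}{\tau'} .
\end{equation}
Along $\Lambda$, the function $F$ is a martingale, so $m$ is a supermartingale.

If $G$ is a profile that vanishes near $s=0$, then \eqref{eq:FK} defines another such profile. Indeed, its space derivatives are bounded by differentiating the flow and using H\"older's inequality and the supermartingale property. Its time derivatives are then bounded by the equation. This proves the invertibility of $\Pc+\mu$, and $\Pc_0+\mu$ is handled in the same way.

(i) The diffusion matrix $\mathsf S$ of $\Lambda$ has a bounded inverse, since $|\rho|<1$ and $\inf|u|>0$. Let $\mathsf J$ be the Jacobian of the flow. The Bismut--Elworthy--Li formula states that, for bounded $G$,
\[
\nabla_{\Lambda_0}\Eb[G(\Lambda_r)]=\frac1r\,\Eb\Big[G(\Lambda_r)\int_0^r(\mathsf S^{-1}\mathsf J)^\top\dt(B,B^0)\Big].
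\]
The right side is at most $Cr^{-1/2}(\Eb|G(\Lambda_r)|^{1/\nu})^\nu$. So if $|\Pc f|\le s^Nm^\nu$, then \eqref{eq:FK} with $\mu=0$ gives
\begin{equation}\label{eq:beta}
|f|+|f_z|+|s\nabla f|\le Cs^Nm^\nu\int_0^1r^{N/2-1}(1-r)^{-1/2}\dt r\le CN^{-1/2}s^Nm^\nu .
\end{equation}
Apply this to $\partial_y^i\partial_z^jf$ for $|i|+j\le2$. The commutator of $\partial_y^i\partial_z^j$ with $\Pc$ has bounded coefficients. Its terms have order at most two, or have order three and contain a $z$-derivative. Hence
\[
[f]_N\le CN^{-1/2}\big(\|(\Pc+\mu)f\|_N+[f]_N\big).
\]
For large $N$ the last term is absorbed.

(ii) The operator $\Pc_0-k\pr$ corresponds to the diffusion with unit diffusion matrix and drift $b+k\rho/\tau'$, where $\tau'$ is the remaining time. By Gronwall's inequality, its Jacobian between the remaining times $\tau$ and $\tau'$ is at most $C(\tau/\tau')^{C_1}$. The previous argument applies, with $r^{N/2-C_1-1}$ in place of $r^{N/2-1}$ in \eqref{eq:beta}.
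\end{proof}

In the next lemma, primes denote directional derivatives with respect to $u$.

\begin{lem}\label{l:var}
Let $\Nc$ stand for $s\Gamma$ or $s\Theta$. Let $u$ be smooth with $\inf|u|>0$, and let $a,\tilde a\in\Sc$. For $N\ge N_0$,
\[
\|\Nc[u]\|_0\le C,\qquad\|\Nc'[u]a\|_N\le CN^{-1/2}\|a\|_N,\qquad\|\Nc''[u](a,\tilde a)\|_{2N}\le C\|a\|_N\|\tilde a\|_N .
\]
Here $C$ and $N_0$ depend on $u$ only through $\inf|u|$ and $\|u\|_0$. The resulting Lipschitz and Taylor estimates extend to perturbations in $\Xc_N$, along segments that stay away from zero. In particular, a flat perturbation changes $\Gamma$ and $\Theta$ by flat functions.
\end{lem}

\begin{proof}
We have $\partial_z^j\Pc=(\Pc-j/2)\partial_z^j$. Hence $\Pc(s^N\partial_z^jF)=\frac{N+j}2s^N\partial_z^jF$. For $j\ge1$, Lemma \ref{l:F}(i) and Lemma \ref{l:par}(i), used with one fixed $N$, give $[\partial^j_zF]_0\le C$. Therefore $\|\partial_z^jH\|_0\le C$ for $j\ge0$.

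Let $f$ and $\tilde f$ be the derivatives of $F$ in the directions $a$ and $\tilde a$, and let $f_2$ be the mixed second derivative. They are profiles that vanish near $s=0$, and
\begin{equation}\label{eq:f}
\Pc f=aH,\qquad \Pc f_2=a\Hc\tilde f+\tilde a\Hc f+a\tilde a(F_{zz}+sF_z).
\end{equation}
Lemma \ref{l:par}(i) gives $[\partial_z^jf]_N\le CN^{-1/2}\|a\|_N$ for $j\le4$. It then gives $[\partial_z^jf_2]_{2N}\le C\|a\|_N\|\tilde a\|_N$ for $j\le2$.

Now differentiate the integrand of $\Nc$ at most twice in $u$ and at most twice in $y$. Each resulting term is a bounded multiple of $e^{\gamma sz}\partial_p^lw(s,F)$ times $l\le5$ factors, all of which have been bounded above with weight $m^\nu$. Since $\alpha-l+l\nu\ge\alpha/6$, the terms are integrable in $z$, and the three estimates follow.

The extension follows from the density of $\Sc$. The limits agree with \eqref{eq:GT}, by the formula $F=\Eb[\Phi(\zeta)]$ and dominated convergence.
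\end{proof}

For later use, note that a variation $f$ of $F$ changes $s\Gamma$ by $-\ip{\chi}{f}$ to first order, where $\chi$ is the kernel
\[
\chi\triangleq e^{\gamma sz}w_{pp}(s,F)(F_{zz}+sF_z)+\psi_{zz}-s\psi_z .
\]

\section{Formal Solutions of Equation \eqref{eq:E}}

It is convenient to allow more general exposures in \eqref{eq:Z}. Let $\Upsilon_r=\mathsf u(s,1-r,Y_r^s)$, where $\mathsf u(s,r,y)$ is continuous, bounded away from zero, and smooth in $(s,y)$ uniformly in $r$. Define $F$, $\Gamma$ and $\Theta$ by the same formulas as before. Lemma \ref{l:F}(ii) holds with the same proof. Put
\[
\mathsf v(r,y)=\mathsf u(0,r,y),\qquad\Pi(r,y)=\int_0^r\mathsf v(r',y)^2\dt r',\qquad v=\Pi(1,\cdot)^{1/2},\qquad I=\int_0^1\mathsf v\,\pr\Pi\,\dt r .
\]
For a smooth strategy $u$ we have $\mathsf v=u_0$, $v=|u_0|$ and $I=u_0^2\,\pr u_0$.

\begin{lem}\label{l:term}
At $s=0$ we have $s\Gamma=h_x(0,0)/v$. If $h_x(0,0)=0$, then $\Gamma$ is smooth, and at $s=0$
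\begin{gather}
\Gamma=R+\frac\beta v+\frac{cI}{v^4},\qquad\Theta=\theta+c\,\frac{\pr v}{v},\label{eq:term}\\
\ip{\chi}{F_{zz}}=0,\qquad\ip{\psi_z}{F_{zz}}=c/v^2 .\label{eq:null}
\end{gather}
\end{lem}

\begin{proof}
At $s=0$ we have $Z=\int_0^1\mathsf v(1-r)\dt W_r=v\xi$. In the variable $\xi=z/v$,
\[
F=1-\Phi(\xi),\qquad F_{zz}=\xi\Phi'(\xi)/v^2,\qquad\psi=g(\xi),\qquad\chi=(g''-\xi g')/v^2 .
\]
With \eqref{eq:g}, this gives the value of $s\Gamma$.

Assume $h_x(0,0)=0$. Then the smooth function $s\Gamma$ vanishes at $s=0$, so $\Gamma$ is smooth. Gaussian integration by parts gives $\Eb[\xi g'(\xi)]=c$ and
\begin{equation}\label{eq:OU}
\Eb\big[(g''(\xi)-\xi g'(\xi))\big(k_0+k_1\xi+k_2(\xi^2-1)\big)\big]=-2ck_2 .
\end{equation}
This proves \eqref{eq:null}. It also gives the formula for $\Theta=\theta+\ip{\psi_z}{\pr F}$, since $\pr F=\xi\Phi'(\xi)\pr v/v$.

It remains to compute $\Gamma=\partial_s(s\Gamma)$ at $s=0$. There
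\[
Z_s=\int_0^1\big[\mathsf u_s(0,1-r,y)+\nabla\mathsf v(1-r,y)^\top B_r\big]\dt W_r+\text{constant}.
\]
This variable has Wiener chaos of order at most two. So $\Eb[Z_s\,|\,\xi]=k_0+k_1\xi+k_2(\xi^2-1)$ for some $k_0,k_1,k_2$. By It\^o's isometry,
\[
2v^2k_2=\Eb[Z_s(Z^2-v^2)]=2\int_0^1(\mathsf v\,\pr\mathsf v)(1-r)\int_0^r\mathsf v(1-r')\,\dt r'\,\dt r=I .
\]
Differentiating $\Eb[\phi(Z)]$ in $s$ for test functions $\phi$ gives $F_s=-F_z\,\Eb[Z_s\,|\,Z=z]$. Hence, by \eqref{eq:OU},
\[
\Gamma=-\ip{\psi}{F_z}-\ip{\gamma z\psi+w_{sp}(0,F)}{F_{zz}}-\ip{\chi}{F_s}
=1-\gamma h_{xx}(0,0)+\frac\beta v+\frac{cI}{v^4}.\qedhere
\]
\end{proof}

Assume \eqref{eq:cond}, and let $u_0$ and $\Gamma_0$ be given by \eqref{eq:u0}. For $j\ge1$, put
\[
n_j\triangleq\frac{2j}{(j+2)(j+4)},\qquad A_j\triangleq u_0\,\frac{j\Gamma_0+4R}{j+4}+\beta n_j .
\]
Each $A_j$ is smooth, and $\inf A_j>0$.

\begin{prop}\label{p:formal}
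Assume \eqref{eq:cond}. On some interval $[0,s_0]$ there is a smooth $\bar u$ such that $\bar u(0,\cdot)=u_0$, $\inf\bar u>0$, $\inf\Gamma[\bar u]>0$, and $\Ec[\bar u]$ is flat. Every such $\bar u$ has the Taylor series $u_0(1+\sum_{j\ge1}\eta_js^j)$, where
\begin{equation}\label{eq:eta}
\eta_j(y)=-\int_0^\infty\exp\Big\{-\int_0^rA_j(y+cn_jr'\rho)\,\dt r'\Big\}E_j(y+cn_jr\rho)\,\dt r
\end{equation}
and $E_j$ is the coefficient of $s^j$ in $\Ec[u_0(1+\sum_{1\le i<j}\eta_is^i)]$.
\end{prop}

\begin{proof}
Let $u$ be smooth with $u(0,\cdot)=u_0$. By \eqref{eq:term}, $\Ec[u]$ is smooth near $s=0$ and vanishes at $s=0$. We claim that, for $j\ge1$ and smooth $\eta(y)$,
\begin{equation}\label{eq:ind}
\Ec[u+s^ju_0\eta]-\Ec[u]=s^j\big(A_j\eta-cn_j\pr\eta\big)+O(s^{j+1}).
\end{equation}
Introduce an independent small parameter $\delta$ and put
\[
\mathsf u(s,r,y)=u(s\sqrt r,y)+\delta r^{j/2}u_0(y)\eta(y).
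\]
By Lemma \ref{l:term}, $s\Gamma$ vanishes at $s=0$ for every $\delta$. So $\Gamma$ and $\Theta$ are smooth in $(s,y,\delta)$. The strategy $u+s^ju_0\eta$ corresponds to $\delta=s^j$. The coefficient of $s^j$ in \eqref{eq:ind} is therefore $\Gamma_0u_0\eta+u_0\dot\Gamma-\dot\Theta$, where a dot denotes $\partial_\delta$ at $s=\delta=0$.

From $\mathsf v=u_0(1+\delta r^{j/2}\eta)$ we find
\[
\dot v=\frac{2u_0\eta}{j+2},\qquad\dot I=\frac{4u_0^2\eta\,\pr u_0}{j+4}+\frac{8u_0\,\pr(u_0^2\eta)}{(j+2)(j+4)} .
\]
By \eqref{eq:term}, the coefficient equals
\[
u_0\Big[\Gamma_0-\frac{2\beta}{(j+2)u_0}-\frac4{j+4}\,\frac{c\,\pr u_0}{u_0^2}\Big]\eta-cn_j\pr\eta .
\]
Substituting $c\,\pr u_0/u_0^2=\Gamma_0-R-\beta/u_0$ gives \eqref{eq:ind}.

Thus $\Ec[\bar u]$ is flat if and only if $A_j\eta_j-cn_j\pr\eta_j=-E_j$ for all $j\ge1$. This is a linear ODE along lines parallel to $\rho$, or an algebraic equation if $c\rho=0$. Since $\inf A_j>0$, its only bounded solution is \eqref{eq:eta}, which is smooth. Borel's lemma provides a smooth $\bar u$ with this Taylor series. The lower bounds hold for small $s_0$ by \eqref{eq:u0}.
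\end{proof}

\section{Exact Solutions of Equation \eqref{eq:E}}

In the first two subsections, $h_x(0,0)=0$ and $\bar u$ is smooth on $[0,\bar s]\times\Rb^d$, with $\inf\bar u>0$ and $\inf\Gamma[\bar u]>0$. Put
\[
\Tc[u]\triangleq\Theta[u]/\Gamma[u],\qquad\Kc\triangleq\Tc'[\bar u],
\]
so that \eqref{eq:E} reads $u=\Tc[u]$. For given $w$, $\gamma$ and $\rho$, the constants depend only on lower bounds for $\bar u$ and $\Gamma[\bar u]$, an upper bound for $\bar s$, and upper bounds for finitely many derivatives of $\bar u$, $\theta$ and $b$.

\subsection{The Linearized Equation}

Lemma \ref{l:var} gives
\begin{equation}\label{eq:crude}
\|\Kc a\|_{N-1}\le CN^{-1/2}\|a\|_N .
\end{equation}
In this estimate each application of $\Kc$ loses a power of $s$. The next proposition shows that the inverse of $\mathrm{Id}-\Kc$ loses only one power in total.

\begin{prop}\label{p:lin}
There are $C$ and $N_1$ such that, for $N\ge N_1$ and every flat $a$,
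\begin{equation}\label{eq:key}
\|a\|_{N-1}\le C\|a-\Kc a\|_N .
\end{equation}
Moreover, $\mathrm{Id}-\Kc$ has a right inverse $\Bc$ that is bounded from $\Xc_N$ to $\Xc_{N-1}$ for every $N\ge N_1$.
\end{prop}

\begin{proof}
By \eqref{eq:crude} and density, it suffices to prove \eqref{eq:key} for $a\in\Sc$. Write $u$ for $\bar u$, and evaluate $F$, $\Gamma$ and $\Tc$ at $u$. Let $f$ solve $\Pc f=aH$, as in \eqref{eq:f}. Differentiating \eqref{eq:GT} and integrating by parts, we obtain
\begin{equation}\label{eq:K}
\Gamma\,\Kc a=\pr\ip{\psi_z}{f}+s^{-1}\ip{\Tc\chi}{f}+\ip{\phi_0}{f}
\end{equation}
for some kernel $\phi_0$.

Suppose first that $w(0,\cdot)$ is the identity. Then $w_{pp}/s$ satisfies the same type of bounds as $w_{pp}$, so $\psi_z/s$ and $\chi/s$ are kernels. Hence $\|\Kc a\|_N\le C[f]_N\le CN^{-1/2}\|a\|_N$, and \eqref{eq:key} follows. By Assumption \ref{a:nd}(ii), we may now assume $c\ne0$.

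Let $\Psi\in\Sc$ solve $(\Pc_0+1)\Psi=a$. We write $O(\Psi)$ for any function whose norm $\|\cdot\|_N$ is at most $C[\Psi]_N$, with $C$ independent of $a$ and of large $N$.

\medskip\noindent\emph{Step 1: decomposition of $f$.} For $V(s,y)$ and a profile $G$,
\begin{equation}\label{eq:prod}
\Pc(VG)=(\Pc_0V)G+V\Pc G-s^2\nabla V^\top\nabla G+su(\pr V)G_z .
\end{equation}
We have $\Pc F_{zz}=F_{zz}$, and $H-uF_{zz}$ is $s$ times a profile. So \eqref{eq:prod} gives $\Pc H=H+sH_1$ for a profile $H_1$. Therefore $f_1\triangleq f-\Psi H$ satisfies
\begin{equation}\label{eq:f1}
\Pc f_1=-s\big[u(\pr\Psi)H_z+\Psi H_1-s\nabla\Psi^\top\nabla H\big].
\end{equation}
Let $\Xi$ be the profile vanishing near $s=0$ that solves $(\Pc+\frac12)\Xi=-u\Psi H_z$. Then $\Pc\Xi_z=-u\Psi H_{zz}$. The right sides of these three equations are $O(\Psi)$, so Lemma \ref{l:par}(i) gives
\begin{equation}\label{eq:small}
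[f_1]_N+[\Xi]_N+[\Xi_z]_N\le CN^{-1/2}[\Psi]_N .
\end{equation}
Put $\Xi_1\triangleq s^{-1}f_1-\pr\Xi$. Since $(\Pc+\frac12)(s^{-1}f_1)=s^{-1}\Pc f_1$, equation \eqref{eq:f1} gives
\[
(\Pc+\tfrac12)\Xi_1=\Psi\,\pr(uH_z)-\Psi H_1+s\nabla\Psi^\top\nabla H-(\Pc\pr-\pr\Pc)\Xi .
\]
The terms $u(\pr\Psi)H_z$ have cancelled. The commutator is a combination of $\Xi_z$, $\Xi_{zz}$, $s\nabla\Xi$ and $s\nabla\Xi_z$ with smooth coefficients, so it is $O(\Psi)$ by \eqref{eq:small}. Applying Lemma \ref{l:par}(i) again, we conclude that
\begin{equation}\label{eq:dec}
f=\Psi H+f_1=\Psi H+s\,\pr\Xi+s\,\Xi_1,\qquad \Xi_1=O(\Psi).
\end{equation}

\medskip\noindent\emph{Step 2: the singular terms form one derivative.} Let $\ell\triangleq c/u(0,\cdot)$. By \eqref{eq:null}, the smooth functions $\ip{\chi}{H}$ and $\ip{\psi_z}{H}-\ell$ vanish at $s=0$. So each is $s$ times a smooth function. Inserting \eqref{eq:dec} into the three terms of \eqref{eq:K} gives
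\begin{align*}
\pr\ip{\psi_z}{f}&=\pr\big(\ell\Psi+\ip{\psi_z}{f_1}\big)+O(\Psi),\\
s^{-1}\ip{\Tc\chi}{f}&=\pr\ip{\Tc\chi}{\Xi}+O(\Psi),\\
\ip{\phi_0}{f}&=O(\Psi).
\end{align*}
Define $V_1\triangleq\ip{\psi_z}{f_1}+\ip{\Tc\chi}{\Xi}$ and $V\triangleq\ell\Psi+V_1$. Then
\begin{equation}\label{eq:aV}
a=(a-\Kc a)+\Gamma^{-1}\pr V+O(\Psi),\qquad [V_1]_N\le CN^{-1/2}[\Psi]_N .
\end{equation}

\medskip\noindent\emph{Step 3: an equation for $V$.} For a kernel $\phi$ and a profile $G$,
\[
\Pc_0\ip{\phi}{G}=\ip{\phi}{\Pc G}+\ip{\phi}{(\Pc_0-\Pc)G}+\ip{\Pc_0\phi}{G}-s^2\ip{\nabla\phi^\top}{\nabla G}.
\]
In the second term, move the $z$-derivatives onto $\phi$. This yields
\[
\|\Pc_0\ip{\phi}{G}\|_N\le C(\|\Pc G\|_N+[G]_N).
\]
Hence $\Pc_0V_1=O(\Psi)$. We also have $\Pc_0(\ell\Psi)=\ell a+O(\Psi)$. With \eqref{eq:aV}, this gives
\[
\big(\Pc_0-\ell\,\Gamma^{-1}\pr\big)V=\ell(a-\Kc a)+O(\Psi).
\]
By Lemma \ref{l:par}(ii),
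\[
[V]_N\le CN^{-1/2}\big(\|a-\Kc a\|_N+[\Psi]_N\big).
\]
Since $c\ne0$, we have $\Psi=(V-V_1)/\ell$. So $[\Psi]_N$ obeys the same bound. For large $N$ it follows that $[\Psi]_N+[V]_N\le C\|a-\Kc a\|_N$. Multiplying the first identity in \eqref{eq:aV} by $s$ now gives \eqref{eq:key}.

\medskip\noindent\emph{Step 4: the inverse.} This step applies in both cases. For $\delta>0$, the operator $\Kc$ preserves the space of continuous $\mathcal C^2$-valued functions that vanish on $[0,\delta]$. On this space \eqref{eq:crude} gives $\|\Kc a\|_{N'}\le C\delta^{-1}(N')^{-1/2}\|a\|_{N'}$. Taking $N'$ large shows that $\mathrm{Id}-\Kc$ is invertible there. The union of these spaces is dense in $\Xc_N$. By \eqref{eq:key}, the inverse extends to the required operator $\Bc$.
\end{proof}

\subsection{Existence}

\begin{prop}\label{p:corr}
There are $N$, $C$ and $\delta>0$ with the following property. If $\Ec[\bar u]$ is flat and $\|\Ec[\bar u]\|_{N+1}\le\delta$, then there is a flat $a$ with $\|a\|_N\le C\|\Ec[\bar u]\|_{N+1}$ such that $\bar u+a$ is a regular equilibrium.
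\end{prop}

\begin{proof}
Fix $N\ge\max\{4,N_1\}$ so large that Lemma \ref{l:var} applies whenever $\|u-\bar u\|_0\le\frac12\inf\bar u$. Let $a$ range over a small ball around zero in $\Xc_N$. By Lemma \ref{l:var}, $\Gamma[\bar u+a]$ and $\Theta[\bar u+a]$ are bounded in $\mathcal C^2$, and $\bar u+a$ and $\Gamma[\bar u+a]$ have positive lower bounds.

Define $\Qc(a)\triangleq\Tc[\bar u+a]-\Tc[\bar u]-\Kc a$. For $N'\ge N$ and for $a,\tilde a\in\Xc_{N'}$ in this ball, Lemma \ref{l:var} and the quotient rule give $\Qc(a)\in\Xc_{2N'-2}$ and
\begin{equation}\label{eq:Q}
\|\Qc(a)-\Qc(\tilde a)\|_{2N'-2}\le C\big(\|a\|_{N'}+\|\tilde a\|_{N'}\big)\|a-\tilde a\|_{N'} .
\end{equation}
Let $e\triangleq\Tc[\bar u]-\bar u=-\Ec[\bar u]/\Gamma[\bar u]$, and consider the map $a\mapsto\Bc(e+\Qc(a))$. Since $2N-2\ge N+1$, for small $\delta$ it is a contraction of the ball of radius $2\|\Bc\|\,\|e\|_{N+1}$ in $\Xc_N$. Its fixed point satisfies $\bar u+a=\Tc[\bar u+a]$.

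If $a\in\Xc_{N'}$ with $N'\ge N$, then the fixed-point equation gives $a\in\Xc_{2N'-3}$, and $2N'-3>N'$. So $a$ is flat. By Proposition \ref{p:char}, $\bar u+a$ is a regular equilibrium.
\end{proof}

\subsection{Uniqueness}

\begin{prop}\label{p:uniq}
Two regular equilibria $u$ and $\tilde u$ on $[0,\bar s]$ whose difference is flat are equal.
\end{prop}

\begin{proof}
Write $u=\bar u+a$ and $\tilde u=\bar u+\tilde a$, with $\bar u$ smooth and $a,\tilde a$ flat. By Proposition \ref{p:nec}, the hypotheses of this appendix hold for $\bar u$ near $s=0$. There
\[
(\mathrm{Id}-\Kc)(a-\tilde a)=\Qc(a)-\Qc(\tilde a).
\]
Fix $N$ as in Proposition \ref{p:corr} and take norms over $[0,\delta]$. By flatness, $\|a\|_N+\|\tilde a\|_N\to0$ as $\delta\downarrow0$. For small $\delta$, estimates \eqref{eq:key} and \eqref{eq:Q} give
\[
\|a-\tilde a\|_N\le C(\|a\|_N+\|\tilde a\|_N)\|a-\tilde a\|_N .
\]
Hence $u=\tilde u$ on $[0,\delta]$ for some $\delta>0$.

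On $[\delta,\bar s]$, the functions $s\Gamma[u]$ and $s\Gamma[\tilde u]$ have positive lower bounds. Both strategies are positive, so the segment joining them stays away from zero. Now take norms over $[0,\bar s]$. For all large $N$, Lemma \ref{l:var} gives
\[
\|u-\tilde u\|_N=\|\Tc[u]-\Tc[\tilde u]\|_N\le CN^{-1/2}\|u-\tilde u\|_N ,
\]
with $C$ independent of $N$. Taking $N$ large yields $u=\tilde u$.
\end{proof}

\end{appendices}

\end{document}
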